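# Dense and Diverse Clause Mixtures Beat 23/32 in Simultaneous Auctions

Claude

*Autonomous unpublished manuscript*

**Contributions**

1. We give a deterministic simultaneous protocol that allocates items to two XOS bidders with approximation ratio strictly above 23/32.
   *Context:* Braverman, Mao and Weinberg (2018) attained 23/32 and asked whether a deterministic protocol can do better.
2. We show that 23/32 is exactly the best ratio for estimating the optimal welfare.
   *Context:* This threshold was known to lie between 23/32 and 20/27.
3. We show that no simultaneous protocol attains 3/4 in expectation for XOS bidders, and that no deterministic one beats 41/56.
   *Context:* The ratio 3/4 is attainable in expectation when all clauses are binary. The previous deterministic limit was 179/240.

## Abstract

Two bidders with XOS valuations each send one message of polynomial length to a referee, who divides the items between them. The best known deterministic guarantee is 23/32 of the optimal welfare, and whether it can be improved was open. We show that it can. Our protocol uses a device from multi-goal reinforcement learning: a Frank–Wolfe mixture that maximizes coverage minus a quadratic penalty on repetition. The gradient of this objective limits, item by item, what the clauses that were never sent could gain. The referee uses these limits to correct the bids. The equality case of the same analysis gives hard instances, which show that 23/32 is optimal for the decision version of the problem. So a deterministic referee can guarantee a larger share of the optimum than any referee can certify.

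## 1 Introduction

In a combinatorial auction, $m$ items are divided among bidders whose valuations may take exponentially many bits to describe. For two XOS bidders, interactive protocols with polynomial communication achieve 3/4 of the optimal welfare, and this is tight (Dobzinski and Schapira, 2006; Feige, 2009). In a *simultaneous* protocol each bidder speaks once, without hearing the other. This model is central to mechanism design, because two-bidder truthful mechanisms can be converted into simultaneous protocols (Dobzinski, 2016).

Braverman, Mao and Weinberg (2018), henceforth BMW, distinguished two tasks. In *allocation*, the referee outputs a good partition. In *decision*, the referee estimates the optimal welfare. They achieved $23/32-\varepsilon$ deterministically for both. Their Section 4.1 leaves open whether a deterministic allocation protocol can beat 23/32.

We approach this through the work of Singh, Saket and Raghuveer (2025) on covering goal states densely and diversely. They maximize a linear-minus-quadratic function of a policy mixture's occupancy by Frank–Wolfe steps. The gradient is a nonnegative reward that falls as a goal is visited more often. At convergence, no policy earns more of this reward than the mixture does. For us, clauses play the role of policies, and that last property constrains the exponentially many clauses a bidder cannot send.

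**Our Contributions.** The table gives the range known to contain the best ratio achievable with polynomial communication.

| Task | Previously | This paper |
|---|---|---|
| Deterministic allocation, XOS | $[23/32,\ 179/240]$ | $[23/32+10^{-4},\ 41/56]$ |
| Deterministic allocation, binary XOS | $[23/32,\ 179/240]$ | $[81/112,\ 41/56]$ |
| Decision, XOS or binary XOS | $[23/32,\ 20/27]$ | exactly $23/32$ |
| Allocation in expectation, XOS | $[23/32,\ 3/4]$ | $[8/11,\ 3/4-1/800]$ |

Section 3 contains the protocols and Section 4 the impossibility results.

### 1.1 Prior Works

**Simultaneous Protocols.** The quadratic objective is not new to auctions. The sketches of BMW maximize the same function as ours, and their referee outputs the best allocation for the transmitted clauses. They prove that this rule cannot beat 23/32 with such sketches. Our contribution is a different rule, which may give up reported value for the benefit of unreported clauses. BMW also obtain 3/4 in expectation for binary XOS valuations.

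**Lower Bounds.** BMW proved the decision bound $20/27$ by hiding a pair of clauses among random ones. Assadi et al. (2020) added a hidden choice between two scenarios and obtained $179/240$ for allocation. Their bound applies to protocols that succeed with probability above 1/2, and it does not limit expected welfare. We use both ideas, with different distributions.

**Frank–Wolfe over Mixtures.** Hazan et al. (2019) introduced this approach for concave functions of state occupancy. Our Lemma 2.1 is the standard convergence argument (see Jaggi, 2013).

**Joint Posterior Beliefs.** Arieli et al. (2021, Proposition 6) showed that two posterior beliefs about a fair coin have covariance at least $-1/32$. Their extremal four-point distribution underlies our decision lower bound.

**Other Related Works.** Ron et al. (2024) study simultaneous protocols when a bidder may also be single-minded. Qiu (2026) beats 3/4 for the narrower class of matroid rank valuations.

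## 2 Preliminaries

**Valuations.** A *clause* is a vector $a\in\mathbb R_{\ge0}^m$ whose entries have $\mathrm{poly}(m)$ bits, and $a(S)=\sum_{i\in S}a_i$. Alice has the XOS valuation $v(S)=\max_{a\in\mathcal A}a(S)$, and Bob has $w(S)=\max_{b\in\mathcal B}b(S)$. A valuation is *binary* if all entries of its clauses are 0 or 1. Giving $S$ to Alice and $\bar S$ to Bob yields welfare $W(S)=v(S)+w(\bar S)$. Hence
$$\mathrm{OPT}=\max_S W(S)=\max_{a\in\mathcal A,\,b\in\mathcal B}\ \sum_i\max(a_i,b_i).$$

**Protocols.** Each bidder sends one message, and the output depends only on the two messages. A randomized protocol is a distribution over deterministic ones. Ratio $\rho$ for allocation means $W(S)\ge\rho\,\mathrm{OPT}$ on every input, in expectation if the protocol is randomized. Ratio $\rho$ for decision means that, given $X$, the referee accepts if $\mathrm{OPT}\ge X$ and rejects if $\mathrm{OPT}<\rho X$.

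**Mixtures and Occupancy.** A *goal* is a pair $(i,t)$ with $t>0$. A clause $a$ covers it if $a_i\ge t$. A distribution over Alice's clauses has *occupancy* $x_i(t)=\Pr[a_i\ge t]$, which is nonincreasing in $t$. We write $y_i(t)$ for Bob's occupancy. Integrals without limits are over $t\in(0,\infty)$, and $z_+=\max(z,0)$.

### 2.1 Optimization Objective

Alice's objective and its gradient, the reward, are
$$\mathcal Z(x)=\sum_i\int\Big(\frac34x_i-\frac14x_i^2\Big),\qquad g(x)=\frac34-\frac x2>0 .$$
Her mixture is *$\eta$-stationary* if every $a\in\mathcal A$ satisfies
$$\sum_i\int_0^{a_i}g(x_i)\le\sum_i\int x_i\,g(x_i)+\eta\,v([m]).\tag{1}$$
The definitions for Bob are the same.

**Lemma 2.1** (proved in Supplementary A). *Let $\eta\in(0,1)$ and start from any clause. While some clause violates (1), multiply the current weights by $1-\eta$ and add that clause with weight $\eta$. This stops within $2/\eta^2$ steps.*

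The two mixtures interact through one identity. Let
$$\psi(\delta)=\frac\delta4-\frac{\delta^2}2=\frac1{32}-\frac12\Big(\delta-\frac14\Big)^2 .$$
Expanding shows that $x+y-xy=xg(x)+yg(y)+q(x,y)$, where
$$q(x,y)=\frac{x+y}4+\frac{(x-y)^2}2=\frac x2-\psi(x-y).\tag{2}$$
So, for $a$ and $b$ drawn independently from the two mixtures,
$$\mathbb E\max(a_i,b_i)=G_i+Q_i,\qquad G_i=\int\big(x_ig(x_i)+y_ig(y_i)\big),\quad Q_i=\int q(x_i,y_i).\tag{3}$$

## 3 Algorithm

For $c\ge0$ let $r_c(x)=\int(x/2-c)_+$. Given $\beta,\gamma\ge0$, define the *risk* of giving item $i$ to Alice or to Bob by
$$R_i^A=\max\{r_{\beta+\gamma}(x_i),\ r_\beta(y_i)\},\qquad R_i^B=\max\{r_\beta(x_i),\ r_{\beta+\gamma}(y_i)\}.$$
The referee can compute both from the messages.

> **Algorithm 1: Risk-Adjusted Allocation**
>
> **Parameters:** target ratio $\rho<3/4$, tolerance $\eta$.
>
> 1. Each bidder sends the $\eta$-stationary mixture of Lemma 2.1.
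> 2. The referee considers two settings, $(\beta,\gamma)=(\frac34-\rho,\ 0)$ and $(\beta,\gamma)=(0,\ \frac3{4\rho}-1)$.
> 3. For each setting and each pair $(a,b)$ of transmitted clauses, the referee computes the score $\sum_i\phi_i$, where $\phi_i=\max\{a_i-R_i^A,\ b_i-R_i^B\}-G_i$.
> 4. For the setting and pair with the highest score, output $S=\{i: a_i-R_i^A\ge b_i-R_i^B\}$.

In the first setting the two risks are equal, and the rule is that of BMW. In the second, the bidder whose mixture has the larger mean value for an item receives a bonus on it. The next lemma shows that the risks account for all clauses, sent or not.

**Lemma 3.1** (proved in Supplementary B). *For $\eta$-stationary mixtures, all $\beta,\gamma\ge0$ and every $S$,*
$$\Big(\frac34-\beta-2\eta\Big)\mathrm{OPT}\le\gamma\,W(S)+\sum_iG_i+\sum_{i\in S}R_i^A+\sum_{i\notin S}R_i^B .$$

By (2) we have $q\ge0$ and $q\ge x/2-1/32$, so
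$$r_{1/32}(x_i)\le Q_i,\qquad r_{1/32}(y_i)\le Q_i.\tag{4}$$
Taking $(\beta,\gamma)=(1/32,0)$ therefore shows that the best transmitted pair is worth at least $(23/32-2\eta)\mathrm{OPT}$. This is the guarantee of BMW for both tasks. To go further we show that some candidate has a nonnegative score at a larger $\rho$.

**Lemma 3.2** (proved in Supplementary C). *Draw $a,b$ independently from the mixtures. Let $\phi_i^{(1)}$ and $\phi_i^{(2)}$ be the scores of item $i$ in the two settings.*

1. *If the clauses are binary and $\rho=81/112$, then $\mathbb E\phi_i^{(2)}\ge0$.*
2. *For arbitrary clauses and $\rho=0.71886$, we have $\mathbb E\phi_i^{(1)}+\mathbb E\phi_i^{(2)}\ge0$.*

With binary clauses the bonus only breaks ties, which costs nothing. With weighted clauses there may be no ties. In that case we use the fact that the bonus shifts an occupancy along the $t$-axis. The bound $\psi\le1/32$ is tight only when the two occupancies differ by exactly 1/4, and this cannot hold both before and after the shift.

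**Theorem 3.3.** *There is a deterministic simultaneous allocation protocol for two XOS bidders with ratio $23/32+10^{-4}$, in which each bidder sends $O(1)$ clauses. For binary XOS bidders there is one with ratio $81/112-\varepsilon$, using $O(m/\varepsilon^2)$ bits.*

*Proof.* By Lemma 3.2, the highest score is nonnegative. For the corresponding candidate,
$$\sum_iG_i+\sum_{i\in S}R_i^A+\sum_{i\notin S}R_i^B\le a(S)+b(\bar S)\le W(S).$$
Both settings satisfy $3/4-\beta=\rho(1+\gamma)$, so Lemma 3.1 gives $W(S)\ge(\rho-2\eta)\mathrm{OPT}$. Take $\eta=5\cdot10^{-6}$ in the general case and $\eta=\varepsilon/2$ in the binary case. The ordered list of clauses determines the mixture, so Lemma 2.1 bounds the communication. ∎

A referee who may toss a coin does better with the same messages.

**Proposition 3.4.** *For XOS bidders, ratio $8/11-\varepsilon$ is attainable in expectation with $O(\varepsilon^{-2})$ clauses per bidder.*

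*Proof.* Let $S^\circ=\{i:\int x_i\ge\int y_i\}$ and $(\beta,\gamma)=(0,1/32)$. For $i\in S^\circ$ we have $r_0(y_i)\le\int(x_i+y_i)/4\le Q_i$. With (4), this gives $R_i^A\le Q_i$. Symmetrically, $R_i^B\le Q_i$ for $i\notin S^\circ$.

Let $S'$ be the best allocation for the best transmitted pair. By (3) and Lemma 3.1,
$$W(S')+\tfrac1{32}W(S^\circ)\ge(\tfrac34-2\eta)\,\mathrm{OPT}.$$
Output $S'$ with probability $32/33$ and $S^\circ$ otherwise, and take $\eta=\varepsilon/2$. ∎

## 4 Hard Instances

### 4.1 Planting a Pair of Clauses

A *template* consists of:

- a pair of finite-valued random signals $(\sigma,\tau)$;
- a finite set $\Theta$ of scenarios;
- for each scenario, a finitely supported law of nonnegative rational values $(A,B)$ given $(\sigma,\tau)$.

Given a template and $N=\lceil e^{2cm}\rceil$, we sample as follows.

1. Draw signals $(\sigma_i,\tau_i)$ independently for the $m$ items.
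2. For every scenario, give Alice $N$ *decoy* clauses. Their entries are independent, and entry $i$ has the law of $A$ given only $\sigma=\sigma_i$. Give Bob decoys in the same way, using $B$ and $\tau_i$.
3. Draw $\theta\in\Theta$ uniformly. Independently over items, draw $(a_i^*,b_i^*)$ from the law of $(A,B)$ given $(\sigma_i,\tau_i)$ in scenario $\theta$. Let $\bar a_i,\bar b_i$ be the corresponding conditional means.

In the *null* instance, the bidders hold only their decoys. In the *planted* instance, $a^*$ replaces a uniformly random one of Alice's decoys for scenario $\theta$. Independently, $b^*$ replaces one of Bob's in the same way.

**Lemma 4.1** (proved in Supplementary D). *Fix a template, $\xi>0$, and finitely many real functions $f(\sigma,\tau,A,B)$. For small enough $c>0$, every deterministic protocol with messages of at most $e^{cm}$ bits satisfies the following as $m\to\infty$.*

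1. *The joint law of the signals, $\theta$, $a^*$, $b^*$ and the two messages differs between the null and planted instances by $o(1)$ in total variation.*
2. *With probability $1-o(1)$, every average $\frac1m\sum_if(\sigma_i,\tau_i,a_i,b_i)$ is within $\xi$ of its mean given $\theta$. Here $a$ is $a^*$ or any decoy of Alice, and $b$ is $b^*$ or any decoy of Bob.*
3. *If the protocol outputs a set $S$, then in the planted instance, with probability $1-o(1)$, $a^*(S)\le\bar a(S)+\xi m$ and $b^*(\bar S)\le\bar b(\bar S)+\xi m$.*

### 4.2 Templates and Bounds

By (2), the worst case for 23/32 has the rightful owner's occupancy exceeding the other bidder's by exactly 1/4 on every item. The following family realizes this at $n=4$.

The template $\mathsf E_n$ has one scenario. Draw $j\sim\mathrm{Bin}(n-1,\frac12)$. Of the labels $j$ and $j+1$, the odd one is Alice's signal and the even one is Bob's. The holder of $j+1$ is the *winner* and has value 1. The other bidder has value 0. A bidder with label $k$ is the winner with conditional probability
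$$\binom{n-1}{k-1}\Big/\binom nk=\frac kn .$$
So a decoy of Alice and a decoy of Bob both contain a given item with probability
$$\frac{\mathbb E[j(j+1)]}{n^2}=\frac{(n-1)(n+2)}{4n^2}.\tag{5}$$

**Theorem 4.2.** *For every $\varepsilon>0$ there is $c>0$ such that, for large $m$, no simultaneous protocol with messages of at most $e^{cm}$ bits achieves any of the following.*

- *(a) Ratio $23/32+\varepsilon$ for decision, with success probability $2/3$, on binary XOS valuations.*
- *(b) Ratio $41/56+\varepsilon$ for allocation, deterministically, on binary XOS valuations.*
- *(c) Ratio $3/4-1/800$ for allocation, in expectation, on XOS valuations.*

*Proof.* For (a), use $\mathsf E_4$ with $X=m$ and $\xi=\varepsilon/2$. The planted instance has $\mathrm{OPT}=m$. A decoy contains an item with probability $1/2$, and (5) equals $9/32$. By Lemma 4.1(2), the null instance has $\mathrm{OPT}\le(23/32+\xi)m$ with probability $1-o(1)$.

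The acceptance probabilities in the two instances must therefore differ by $1/3-o(1)$. But for every fixing of the protocol's randomness they differ by $o(1)$, by Lemma 4.1(1). This proves (a).

Parts (b) and (c) are proved in Supplementary E and F. ∎

In $\mathsf E_4$ the two signals together reveal the winner, so allocation on it is easy. Part (b) adds items whose winner depends on the hidden scenario. Part (c) adds items on a geometric ladder of values.

## 5 Conclusion

The reward attached to a dense and diverse mixture tells the referee where unsent clauses can matter. This is enough to beat 23/32 deterministically, answering the question of BMW. Since 23/32 is exactly the decision threshold, deterministic allocation is strictly easier than randomized decision. Weighted clauses also separate simultaneous from interactive protocols in expected welfare.

We have not determined the exact allocation thresholds. The deterministic gain for weighted clauses is small, and a larger one may require an objective that couples different value levels.

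# Supplementary Materials

## A Proof of Lemma 2.1

Let $L=v([m])$. If $L=0$, no clause violates (1). Otherwise, let $a$ be a violating clause and put $\hat a_i(t)=\mathbf 1\{t\le a_i\}$. The step replaces $x$ by $x+\eta(\hat a-x)$, so $\mathcal Z$ increases by
$$\eta\sum_i\int(\hat a_i-x_i)\,g(x_i)-\frac{\eta^2}4\sum_i\int(\hat a_i-x_i)^2 .$$
The first sum exceeds $\eta L$. The second is at most $\sum_i\int(\hat a_i+x_i)\le2L$. Each step therefore gains at least $\eta^2L/2$, while $0\le\mathcal Z\le L$ throughout. ∎

## B Proof of Lemma 3.1

Fix an optimal partition. Let $a^*$ be a clause attaining Alice's value for her part, with its entries outside that part set to zero. Define $b^*$ likewise. These vectors have disjoint supports, and their entries sum to OPT. Also $W(S)\ge a^*(S)+b^*(\bar S)$.

Since $g>0$, zeroing entries preserves (1). As $v([m])\le\mathrm{OPT}$,
$$\frac34\sum_ia_i^*\le\sum_i\int_0^{a_i^*}\frac{x_i}2+\sum_i\int x_ig(x_i)+\eta\,\mathrm{OPT}.$$
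Add the same inequality for Bob and subtract $\beta\,\mathrm{OPT}+\gamma(a^*(S)+b^*(\bar S))$. This shows that $(\frac34-\beta-2\eta)\mathrm{OPT}-\gamma W(S)$ is at most
$$\sum_i\Big[G_i+\int_0^{a_i^*}\Big(\frac{x_i}2-\beta-\gamma\mathbf 1_{i\in S}\Big)+\int_0^{b_i^*}\Big(\frac{y_i}2-\beta-\gamma\mathbf 1_{i\notin S}\Big)\Big].$$
For each $i$, at least one of the two integrals is over an empty range. The other is at most $R_i^A$ if $i\in S$, and at most $R_i^B$ if $i\notin S$. ∎

## C Proof of Lemma 3.2

Fix an item and drop its index. By symmetry, assume $\int x\ge\int y$, and put $\delta=x-y$. Here $\beta=\frac34-\rho$ and $\gamma=\frac3{4\rho}-1$ denote the nonzero parameters of the first and second settings.

In the second setting, $R^B=r_0(x)$ and $R^A=r_0(x)-D$, where
$$D=\min\Big\{\int\min\Big(\frac x2,\gamma\Big),\ \frac12\int\delta\Big\}\ge0 .$$
Therefore
$$\mathbb E\phi^{(2)}=\mathbb E\max(a+D,b)-G-\int\frac x2 .\tag{6}$$

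**Part 1.** Now $\gamma=1/27$. The occupancies are constants on $(0,1]$, so $\delta\ge0$ and $D=\min(\gamma,\delta/2)$. By (2), (3) and (6),
$$\mathbb E\phi^{(2)}\ge D\,\Pr[a\ge b]-\psi(\delta).$$
Moreover,
$$\Pr[a\ge b]=1-(1-x)y\ge1-\frac{(1-\delta)^2}4\ge\frac34 .$$
If $D=\delta/2$, the score is at least $3\delta/8-\delta/4\ge0$. If $D=1/27$, it is at least
$$\frac{3+2\delta-\delta^2}{108}-\frac\delta4+\frac{\delta^2}2=\frac{53\delta^2-25\delta+3}{108}.$$
This is positive because $25^2<4\cdot53\cdot3$.

**Part 2.** Now $\beta=0.03114$ and $0.0433<\gamma<1/16$. Note that $\gamma/(1+\gamma)=4\beta/3$.

Let $x'(t)=\Pr[a+D\ge t]$ and $\delta'=x'-y$. The function $x'$ equals 1 on $(0,D]$ and $x(t-D)$ afterwards. So $x'\ge x$, and for every continuous $F$ with $F(0)=0$,
$$\int F(x')=D\,F(1)+\int F(x).\tag{7}$$

Apply (2) and (3) to the pair $x',y$. Then use (7) with $F(z)=zg(z)+z/2$, for which $F(1)=3/4$. Equation (6) becomes
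$$T:=\mathbb E\phi^{(2)}=\frac34D-\int\psi(\delta').$$
In the first setting, $\mathbb E\phi^{(1)}=\min(T_x,T_y)$, where by (2)
$$T_x=Q-r_\beta(x)=\int\Big[\min\Big(\frac x2,\beta\Big)-\psi(\delta)\Big],\qquad T_y=Q-r_\beta(y)\ge\frac14\int\delta\ge\frac D2 .$$
We must show that $T+T_x\ge0$ and $T+T_y\ge0$.

*Case 1: $D=\frac12\int\delta$.* Then $\int\delta'=3D$, so $T=\frac12\int\delta'^2$ and $T+T_y\ge0$. Also
$$T+T_x=\int\Big[\frac{\delta'^2+\delta^2}2-\frac\delta4+\min\Big(\frac x2,\beta\Big)\Big].$$
The integrand is nonnegative where $\delta\le0$. Where $\delta>0$, we have $\delta'\ge\delta$ and $x\ge\delta$, so it is at least $\delta^2-\delta/4+\min(\delta/2,\beta)$. This is nonnegative because $\beta\ge1/64$.

*Case 2: $D=\int\min(x/2,\gamma)<\frac12\int\delta$.* Here $\int x>0$, so $D>0$. Define
$$h(z)=\frac1{32}-\frac12\Big(\frac14-z\Big)_+^2,\qquad p(z)=\Big(z-\frac14\Big)_+ .$$
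Then $h(0)=0$ and $h(z)\le\min(z/4,1/32)$. For $y\ge0$,
$$\psi(z-y)\le h(z)-\frac12\big(p(z)-y\big)^2.\tag{8}$$
This is an equality for $z\ge1/4$. For $z<1/4$ it follows from $(\frac14-z+y)^2\ge(\frac14-z)^2+y^2$.

By (7), (8) and $h(x)\le\min(x/2,\gamma)$,
$$\int\psi(\delta')\le\frac D{32}+\int h(x)\le\frac{33}{32}D .$$
Hence $T+T_y\ge(\frac54-\frac{33}{32})D>0$.

For $T+T_x$, put $e=p(x')-p(x)$. By (7), $\int e=\frac34D$. The function $e$ vanishes outside $\{x'>1/4\}$. That set has length $D+|\{x>1/4\}|$, which is at most $D+D/\gamma$ by the value of $D$ in this case. Cauchy–Schwarz gives
$$\int e^2\ge\frac9{16}\cdot\frac{\gamma}{1+\gamma}\,D=\frac34\beta D .$$
Add (8) for $z=x$ and $z=x'$, and use $\frac12(p(x)-y)^2+\frac12(p(x')-y)^2\ge e^2/4$. With (7), this yields
$$\int\big[\psi(\delta)+\psi(\delta')\big]\le2\int h(x)+\frac D{32}-\frac3{16}\beta D .$$
Let $\kappa=\frac{23}{32}+\frac3{16}\beta>0.7245$. Substituting the value of $D$,
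$$T+T_x\ge\int\Big[\kappa\min\Big(\frac x2,\gamma\Big)+\min\Big(\frac x2,\beta\Big)-\min\Big(\frac x2,\frac1{16}\Big)\Big].$$
The function $z\mapsto\kappa\min(z,\gamma)+\min(z,\beta)$ is concave and nondecreasing, and it vanishes at 0. At $z=1/16$ it equals
$$\kappa\gamma+\beta>0.7245\cdot0.0433+0.03114>0.0625 .$$
It therefore dominates $\min(z,1/16)$, and the integrand is nonnegative. ∎

## D Proof of Lemma 4.1

**Part 1.** Let the messages have $C\le e^{cm}$ bits. Condition on $\theta$ and on Alice's signals. Let $M$ be her message in the null instance, with law $P$, and let $a^1,\dots,a^N$ be her decoys for scenario $\theta$.

In the planted instance, given $a^*=a$, her message has law $P_a=\frac1N\sum_jP(\cdot\mid a^j=a)$. Under our conditioning, $a^*$ has the same law as a decoy. Convexity of relative entropy and independence of the decoys give
$$\mathbb E\,\mathrm{KL}(P_{a^*}\|P)\le\frac1N\sum_jI(M;a^j)\le\frac{H(M)}N\le\frac CN .$$
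The same holds for Bob.

The tuple consisting of all signals, $\theta$, $a^*$ and $b^*$ has the same law in both instances. Given this tuple, the two messages are independent, with the laws just described. The total relative entropy is thus at most $2C/N$. By Pinsker's inequality, the total variation distance is at most $\sqrt{C/N}\le e^{-cm/2}$.

**Part 2.** Given $\theta$, each average has $m$ bounded i.i.d. terms. By Hoeffding's inequality, it deviates by more than $\xi$ with probability at most $2e^{-c'm}$, where $c'>0$ does not depend on $c$. There are $O(e^{4cm})$ averages, so any $c<c'/4$ suffices.

**Part 3.** In the null instance, $S$ is independent of $(a^*,b^*)$ given the signals and $\theta$. Hoeffding's inequality proves the claim there. The event depends only on the variables listed in Part 1, so the claim transfers to the planted instance. ∎

## E Proof of Theorem 4.2(b)

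Let $\rho=41/56$ and choose $\xi$ much smaller than $\varepsilon$. The symbols $\lesssim$ and $\gtrsim$ hide additive terms $O(\xi)$.

**Template.** An item lies in region 0, 1 or 2 with probability $\frac47$, $\frac3{14}$ or $\frac3{14}$. Both signals reveal the region. A scenario is a triple $(\theta_1,\theta_2,\zeta)$, where $\theta_1,\theta_2\in\{1,2\}$ and $\zeta\in[0,\frac1{14}]$ is a multiple of $\xi$.

- In region 1, only Alice sees a uniform label in $\{1,2\}$. She has value 1 if it equals $\theta_1$, and otherwise Bob has value 1. The other bidder has value 0.
- Region 2 is the same with the bidders exchanged, using $\theta_2$.
- Region 0 has the signals of $\mathsf E_4$. Its cells $j=0,1,2,3$ have total masses $\frac1{14},\frac3{14},\frac3{14},\frac1{14}$, and their winners are Alice, Bob, Alice, Bob. Values are as in $\mathsf E_4$, except on mass $\zeta$ of each cell. On that mass, $(A,B)$ equals $(0,0),(1,0),(0,1),(1,1)$ in cells $0,1,2,3$ respectively.

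In region 0, Alice's signal merges cells 0 and 1, and also cells 2 and 3. Bob's signal merges cells 1 and 2. The changes cancel within each of these groups, so the decoy laws do not depend on $\zeta$.

Let $S$ be the output. We choose a scenario as a function of $S$ and the signals. In the null instance, $\theta$ equals our choice with probability $1/|\Theta|$. By Lemma 4.1, for large $m$ there is then a planted outcome in which $\theta$ equals our choice and the events of Parts 2 and 3 both hold. We show that the protocol fails on that outcome.

**Choosing $\theta_1,\theta_2$.** Let $P_1,P_2$ be the label classes of region 1. Choose $\theta_1$ so that $|S\cap P_{\theta_1}|\le|S\cap P_{3-\theta_1}|$. Choose $\theta_2$ symmetrically, using $\bar S$. Let $(a^0,b^0)$ be the value vectors of scenario $(\theta_1,\theta_2,0)$, which are determined by the signals.

On region 1, both $a^0$ and every decoy of Alice equal $P_1$ or $P_2$, while $b^0$ equals $P_{3-\theta_1}$. For any such $a$, region 1 contributes to $a(S)+b^0(\bar S)$ at most
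$$|S\cap P_{3-\theta_1}|+|\bar S\cap P_{3-\theta_1}|=|P_{3-\theta_1}|.$$
This is half the region, up to $O(\xi m)$. The symmetric statement holds in region 2.

Put $H_A=a^0(S)/m$ and $H_B=b^0(\bar S)/m$. Let $K_A$ and $K_B$ be the maxima of $a(S)/m$ and $b(\bar S)/m$ over decoys.

In $\mathsf E_4$, a decoy overlaps the other bidder's winning set with probability $3/16$. This is $\frac38\cdot\frac14+\frac18\cdot\frac34$ for Alice's decoys and $\frac38\cdot\frac12$ for Bob's. Their union therefore has density $13/16$. We bound the remaining contributions by sizes of unions, and Lemma 4.1(2) gives
$$K_A+K_B\lesssim\frac47\cdot\frac{23}{32}+\frac37\cdot\frac34=\rho,$$
$$K_A+H_B,\ \ H_A+K_B\ \lesssim\ \frac47\cdot\frac{13}{16}+\frac3{14}\cdot\frac12+\frac3{14}\cdot\frac34=\rho.\tag{9}$$

**Choosing $\zeta$.** Let $u=H_A+H_B-\rho$. If $u\le0$, take $\zeta=0$. Then $W(S)/m\lesssim\rho$ and $\mathrm{OPT}=m$, so the protocol fails.

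Suppose $u>0$. Regions 1 and 2 contribute at most $12/56+O(\xi)$ to $H_A+H_B$, and region 0 has mass $32/56$. So the mass of region 0 withheld from its winner is at most $3/56-u+O(\xi)$. In particular $u\lesssim3/56<1/14$. If $f_j$ is the fraction of cell $j$ withheld from its winner, then
$$f_0+3f_1+3f_2+f_3\lesssim\frac34 .$$

Take $\zeta$ to be the grid point nearest $u$. By Lemma 4.1(3),
$$\frac{a^*(S)}m\lesssim H_A-u\,(2-f_0-f_1-f_2-f_3)\lesssim H_A-\frac54u,$$
$$\frac{b^*(\bar S)}m\lesssim H_B-u\,(1-f_1-f_2)\lesssim H_B-\frac34u .$$
Adding the two inequalities in (9) also gives $K_A+K_B\lesssim\rho-u$.

Each bidder's value is attained by a decoy or by the planted clause. In all four combinations,
$$\frac{W(S)}m\lesssim\rho-\frac34u\le\rho(1-u).$$
The planted pair leaves only mass $\zeta$ of cell 0 uncovered, so $\mathrm{OPT}/m\gtrsim1-u$. The ratio is at most $\rho+O(\xi)<\rho+\varepsilon$. ∎

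## F Proof of Theorem 4.2(c)

Consider a template with one scenario, $AB=0$ and $\mathbb E[A+B]=1$. Let $A',B'$ be decoy entries, and let $\bar A,\bar B$ be the means of $A,B$ given both signals. Define its *loss vector*
$$\ell=\big(\mathbb E\min(A',B'),\ \mathbb E\min(A',\bar B),\ \mathbb E\min(\bar A,B'),\ \mathbb E\min(\bar A,\bar B)\big).$$

By Lemma 4.1(3), replacing the planted clauses by $\bar a,\bar b$ lowers $W(S)$ by at most $2\xi m$. For any two vectors,
$$a(S)+b(\bar S)\le\sum_i\big(a_i+b_i-\min(a_i,b_i)\big).$$
So Lemma 4.1(2) shows that, with probability $1-o(1)$ in the planted instance,
$$W(S)\le(1-\min_k\ell_k+3\xi)\,m,\qquad\mathrm{OPT}\ge(1-\xi)\,m .$$
This holds uniformly over deterministic protocols, so it also bounds the expected ratio of randomized ones. It remains to find a template whose four losses all exceed $\frac14+\frac1{800}=0.25125$. We combine three.

**Blank template.** There are no signals. A uniformly random bidder has value 1 and the other has value 0. Then $\ell=(\frac14,\frac14,\frac14,\frac12)$.

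**The template $\mathsf E_{10}$.** The first loss is given by (5). The second and third are $\mathbb E[j\mathbf 1_{j\text{ odd}}]/10$ and $\mathbb E[j\mathbf 1_{j\text{ even}}]/10$. Thus $\ell=(\frac{27}{100},\frac9{40},\frac9{40},0)$.

**Ladder template.** Let $s=9/10$. Draw $j\in\{1,\dots,n\}$ with probability proportional to $s^j$. Give the labels $j-1$ and $j$ to the bidders, as their signals, in uniformly random order. The holder of $j$ wins with probability $s$, and otherwise the holder of $j-1$ wins. A winner with label $k$ has value $s^{-k}$, and the loser has value 0.

Given a label $k$ with $0<k<n$, a bidder wins with probability
$$\pi=\frac{s^k\cdot s+s^{k+1}(1-s)}{s^k+s^{k+1}}=\frac{s(2-s)}{1+s}=\frac{99}{190}.$$
Condition on $j$ with $1<j<n$, and measure values in units of $s^{-(j-1)}$.

- The holder of $j$ has mean value 1. That bidder's decoy entry is $1/s$ with probability $\pi$, and 0 otherwise.
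- The holder of $j-1$ has mean value $1-s$. That bidder's decoy entry is 1 with probability $\pi$, and 0 otherwise.

The conditional mean of $A+B$ is therefore $2-s$. Averaging over the order of the labels, the conditional losses are
$$\Big(\pi^2,\ \frac{\pi(2-s)}2,\ \frac{\pi(2-s)}2,\ 1-s\Big).$$
The probability of $j$ times its unit does not depend on $j$, so the two end values of $j$ carry an $O(1/n)$ share. After rescaling to $\mathbb E[A+B]=1$, the loss vector tends to $(\frac{891}{3610},\frac{99}{380},\frac{99}{380},\frac1{11})$ as $n\to\infty$.

**Combination.** Let each item follow the ladder, $\mathsf E_{10}$ or the blank template with probabilities $\frac{20}{45},\frac6{45},\frac{19}{45}$, and let both signals reveal the choice. The losses average, and as $n\to\infty$ they tend to
$$(0.2512508\ldots,\ \ 0.251345\ldots,\ \ 0.251345\ldots,\ \ 0.251515\ldots).$$
All four exceed $0.25125$. Fixing a large $n$, and then a small $\xi$, completes the proof. ∎
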